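\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\LG}{\mathrm{LG}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\Eu}{Eu}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator*{\Res}{Res}

\title{The degree of the central curve in sum of squares programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

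\begin{document}
\maketitle

\begin{abstract}
\noindent
The degree of the central curve of a semidefinite program is known when all the data are generic. For programs that search for a sum of squares decomposition the constraint matrices are special, and Ho\c{s}ten, Shankar, and Torres computed the degree in three cases. We study these programs for a generic form of degree at least four and a generic cost matrix. With Gram matrices of size $m$ and $d$ constraints, we prove that the logarithm of the degree is $\frac d2\log(m^2/d)+O(d)$, uniformly in the number of variables and the degree of the form. This follows from a lower bound for every balanced space of constraint matrices that contains a positive definite matrix. For binary forms we give exact formulas for the degree of the central curve and, in every rank, for the algebraic degree of optimization over the Gram spectrahedron.
\end{abstract}

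\section{Introduction}

We write $\cS^m$ for the space of complex symmetric $m\times m$ matrices, with the bilinear form $\langle X,Y\rangle=\Tr(XY)$. Real matrices $C,A_1,\dots,A_d\in\cS^m$ and a vector $b\in\R^d$ define the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{split}
\text{minimize }&\langle C,X\rangle\\
\text{subject to }&\cA(X):=(\langle A_i,X\rangle)_{i=1}^d=b,\qquad X\succeq0 .
\end{split}
\end{equation}
Let $\cL$ be the span of the $A_i$. Throughout, we assume that $\dim\cL=d<\binom{m+1}2$ and that $\cL$ contains a positive definite matrix. The space $\cL$ is fixed, while $C$ and $b$ are generic subject to strict feasibility. With $A(y)=\sum y_iA_i$, the KKT equations for the logarithmic barrier with parameter $\lambda$ are
\begin{equation}\label{eq:kkt}
\cA(X)=b,\qquad S=C+A(y),\qquad XS=\lambda I .
\end{equation}

\begin{definition}
The \emph{central curve} is the Zariski closure of the set of positive definite $X$ that solve \eqref{eq:kkt} for some $\lambda>0$. Its degree is $\psi(\cL)$. The \emph{algebraic degree} $\delta_r(\cL)$ is the number of complex solutions of \eqref{eq:kkt} with $\lambda=0$ and $\operatorname{rank}X=r$. We put $\delta(\cL)=\sum_r\delta_r(\cL)$.
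\end{definition}

Interior point methods follow an arc of the central curve, and the degree of the curve controls the total curvature of that arc \cite{DMS,DSV}. For linear programs, De Loera, Sturmfels, and Vinzant \cite{DSV} found this degree for every constraint matrix. For semidefinite programs the available formulas concern generic $\cL$. The algebraic degree was introduced by Nie, Ranestad, and Sturmfels \cite{NRS} and computed by Graf von Bothmer and Ranestad \cite{GR}. Fawzi and Safey El Din \cite{FS} showed that it can be as large as $2^{m^2/20}$. Ho\c{s}ten, Shankar, and Torres treated the central curve.

\begin{theorem}[{\cite[Section 2]{HST}}]
For generic $\cL$, the degree $\psi_{SDP}(m,d)$ of the central curve equals the maximum likelihood (ML) degree $\phi(m,d+1)$ of a generic linear concentration model of dimension $d+1$.
\end{theorem}

The numbers $\phi(m,d)$ are computed in \cite{MMW,MMMSV,Cid}. In applications, however, $\cL$ is rarely generic. The basic example asks whether a form $f$ of degree $2D$ in $n$ variables is a sum of squares (SOS). Its constraints say that $X$ is a Gram matrix of $f$, so that
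\[
m=\binom{n+D-1}{D},\qquad d=\binom{n+2D-1}{2D},
\]
and $\cL$ is the space of catalecticant matrices. We write $\psi_{SOS}(n,2D)$ for $\psi(\cL)$. The values $\psi_{SOS}(2,6)=7$, $\psi_{SOS}(2,8)=45$, and $\psi_{SOS}(3,4)=66$ are reported in \cite{HST}, where the study of this invariant is proposed. The generic degrees for the same sizes are $9$, $137$, and $528$. The algebraic degrees of these programs are discussed by Chua, Plaumann, Sinn, and Vinzant \cite{CPSV}, who describe them as not well understood and treat binary sextics and ternary quartics.

Our first main result, Theorem \ref{thm:balanced}, shows that a large class of structured programs is almost as complicated as generic ones. If $\cL$ has a real orthonormal basis for which $\sum A_i^2$ is a multiple of the identity, then
\[
(c_1m/\sqrt d)^d\le\delta(\cL)\le(c_2m/\sqrt d)^d,\qquad \delta(\cL)/m\le\psi(\cL)\le\delta(\cL),
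\]
with absolute constants $c_1,c_2>0$. This applies to all SOS programs with $n,D\ge2$. Corollary \ref{cor:sos} concludes that
\[
\log\psi_{SOS}(n,2D)=\tfrac d2\log(m^2/d)+O(d).
\]
So the SOS structure lowers the degree by a factor of at most $2^{O(d)}$. The degree is $m^{\Theta(m)}$ for a fixed number of variables, and it is $2^{\Theta(n^4)}$ for quartics.

Our second main result, Theorem \ref{thm:binary}, determines $\psi_{SOS}(2,2D)$ and all the algebraic degrees $\delta_r(\cL)$ for binary forms. They are explicit linear combinations of the degrees of generic programs. The formula recovers $7$ and $45$, and its next value is $312$. We do not obtain an exact formula for $n\geq3$.

Section \ref{sec:general} relates $\psi$ to $\delta$ and proves the upper bound. Section \ref{sec:balanced} proves the lower bound by integral geometry. Section \ref{sec:binary} treats binary forms by intersection theory on the Lagrangian Grassmannian, and is independent of Section \ref{sec:balanced}.

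\section{Structured Programs and the Algebraic Degree}\label{sec:general}

Let $\phi(\cL)$ be the ML degree of $\cL$, that is, the number of solutions of \eqref{eq:kkt} with $C=0$ and $\lambda=1$. Up to sign, the Jacobian determinant of $y\mapsto\cA((C+A(y))^{-1})$ is
\[
P(X)=\det\big(\Tr(A_iXA_jX)\big)_{i,j},\qquad X=(C+A(y))^{-1}.
\]
It is positive for positive definite $X$. We begin with an auxiliary lemma; for generic $\cL$ compare \cite{Cid}.

\begin{lemma}\label{lem:count}
The system \eqref{eq:kkt} with $\lambda=1$ has $\delta(\cL)$ solutions. Moreover $\psi(\cL)=\delta(\cL)-\phi(\cL)$ and $\delta(\cL)\le m\,\psi(\cL)$.
\end{lemma}

\begin{proof}
The triples $(X,y,\lambda)$ with $\lambda\det X\ne0$ form a smooth irreducible variety. The equations \eqref{eq:kkt} define a generically finite map from it to the space of triples $(b,C,\lambda)$. Let $\Gamma$ be the fiber over a generic $(b,C)$. It is a smooth curve. By scaling, the degree of the function $\lambda$ on $\Gamma$ is the number of solutions with $\lambda=1$.

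Each of the $\phi(\cL)$ ML solutions has $P(X)\ne0$. It is therefore the limit of exactly one branch of $\Gamma$, and $1/\lambda$ is a local parameter on this branch. For fixed $b$ the union of the curves $\Gamma$ over all $C$ is irreducible, so monodromy in $C$ is transitive on the components of $\Gamma$. Monodromy fixes the branch through the analytic center of the feasible set. Hence $\Gamma$ is irreducible.

For $B\in\cL^\perp$ with $\langle B,C\rangle\ne0$ we have $\lambda=\langle B,C\rangle\det X/\langle B,\operatorname{adj}X\rangle$ on $\Gamma$. Thus $\Gamma$ is birational to the central curve, and $\deg\lambda\le m\,\psi(\cL)$.

Now take a point of the smooth completion of $\Gamma$. As $(b,C)$ is generic, the family of completed curves has local coordinates $(b,C,\tau)$ there in which $\det X$ is $\tau^\nu$ times a unit, and $\lambda$ is either holomorphic or equal to $\tau^{-k}$. The equations \eqref{eq:kkt} give
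\begin{equation}\label{eq:form}
\langle X,dC\rangle-y\cdot db=d\langle C,X\rangle-\lambda\,d\log\det X .
\end{equation}
The $d\tau$ component says that $\partial_\tau\langle C,X\rangle=\lambda\cdot(\nu/\tau+\text{holomorphic})$.

If $\lambda$ is holomorphic, it follows that $\langle C,X\rangle$ is holomorphic. The other components of \eqref{eq:form} then show that $X$ and $y$ are holomorphic.

If $\lambda=\tau^{-k}$, the same argument shows that $X/\lambda$ and $y/\lambda$ are holomorphic. When $\nu\ne0$, the function $\langle C,X\rangle$, and hence $X$, has a pole of order exactly $k$. When $\nu=0$, the matrix $X^{-1}=(C+A(y))/\lambda$ is holomorphic and invertible, so the point is an ML solution. Counting poles gives $\psi(\cL)=\deg\lambda-\phi(\cL)$.

Finally, each zero of $\lambda$ yields a solution of \eqref{eq:kkt} with $\lambda=0$. For generic data these solutions are nondegenerate, and $\operatorname{rank}X+\operatorname{rank}S=m$, since the pairs with smaller rank sum form a set of dimension less than $\binom{m+1}2$. Near such a pair, suitable blocks $X_{11},X_{12},S_{22}$ together with $\lambda$ are coordinates on $\{XS=\lambda I\}$. So each solution accounts for exactly one simple zero, and $\deg\lambda=\delta(\cL)$.
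\end{proof}

The upper bound is a multihomogeneous B\'ezout count of the kind used in \cite{HNS}.

\begin{proposition}\label{prop:upper}
For every $\cL$ we have $\delta(\cL)\le\sqrt{2d}\,\big(3\sqrt2\,e\,m/\sqrt d\big)^d$.
\end{proposition}

\begin{proof}
Put $R=\binom{r+1}2$. After a generic congruence, each solution of rank $r$ has $X=WYW^T$ with $W=\binom IM$ and $Y\in\cS^r$. The condition $SW=0$ consists of $r(m-r)+R\le rm$ equations, because the top block of $SW$ is symmetric once the bottom block vanishes. These equations have multidegree $(1,1,0)$ in $(y,M,Y)$. The $d$ equations $\cA(X)=b$ have multidegree $(0,2,1)$. Therefore
\[
\delta_r(\cL)\le\binom{rm}{d}\binom dR2^{d-R}\le(3erm/d)^d ,
\]
and $\delta_r(\cL)=0$ unless $R\le d$, which forces $r\le\sqrt{2d}$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\cL_1=\{A\in\cS^{m_1}:0\oplus A\in\cL\}$, and suppose that $\cL_1$ satisfies our standing assumptions. Then $\delta(\cL)\ge\delta(\cL_1)$.
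\end{lemma}

\begin{proof}
Apply the congruence by $tI\oplus I$ and let $t\to\infty$. Then $\cL$ tends to a real space $\cL_{00}\oplus\cL_{01}\oplus\cL_1$, graded by the blocks. For this space take $C=I\oplus C_1$ and $b=(\cA_{00}(I),0,b_1)$ with $C_1,b_1$ generic. Each of the $\delta(\cL_1)$ solutions $X_1$ for $\cL_1$ with $\lambda=1$ gives a solution $I\oplus X_1$. The polynomial $P(I\oplus X_1)$ is nonzero at $X_1=I$, so by genericity it is nonzero at these solutions. They therefore persist for large finite $t$.
\end{proof}

\section{Balanced Programs}\label{sec:balanced}

\begin{definition}
The space $\cL$ is \emph{balanced} if, after a real congruence, it has a real orthonormal basis with $\sum_iA_i^2=\frac dmI$.
\end{definition}

The diagonal matrices, which are the constraints of the Max-Cut relaxation, form a balanced space. So do the matrices supported on the diagonal and the edges of a regular graph.

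\begin{theorem}\label{thm:balanced}
There are absolute constants $c_1,c_2>0$ such that every balanced space $\cL\subsetneq\cS^m$ of dimension $d$ containing a positive definite matrix satisfies
\[
(c_1m/\sqrt d)^d\le\delta(\cL)\le(c_2m/\sqrt d)^d
\qquad\text{and}\qquad \delta(\cL)/m\le\psi(\cL)\le\delta(\cL).
\]
\end{theorem}

Only the first inequality remains to be proved. We will write $\delta(\cL)$ as an integral of $|P|^2$ and bound it using one irreducible component of the Pl\"ucker vector of $\cL$. The notation $x\gtrsim x'$ means $x\ge c^dx'$ for an absolute constant $c>0$.

\subsection{Three estimates}

We give $\cS^k$ the Hermitian norm $|Z|^2=\Tr ZZ^*$. On each Hermitian space, Lebesgue measure is scaled so that $e^{-|z|^2}dz$ is a probability measure, which we call Gaussian. The following formulas are classical \cite{Hua,FK}. Under $dZ$ we have $Z=U\operatorname{diag}(\sqrt{s_i})U^T$, where $U$ is Haar distributed in $U(k)$ and $s_1>\dots>s_k>0$ has density
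\begin{equation}\label{eq:takagi}
\prod_{i<j}\frac{2(s_i-s_j)}{j-i}.
\end{equation}
By Selberg's integral, the Gaussian mean of $|\det Z|^{2t}$ is $g_k(t)=\prod_{j=1}^k\Gamma(t+\frac{j+1}2)/\Gamma(\frac{j+1}2)$, and
\begin{equation}\label{eq:selberg}
\int\frac{|\det Z|^{2t}\,dZ}{\det(I+Z^*Z)^{k+1+p}}
=g_k(t)\prod_{j=1}^k\frac{\Gamma(p-t+\frac{j+1}2)}{\Gamma(p+1+\frac{k+j}2)} .
\end{equation}
At $t=0$ this equals $\prod_{1\le i\le j\le k}(p+\frac{i+j}2)^{-1}$. Let $\nu_{k,p}$ be the probability measure proportional to $\det(I+Z^*Z)^{-k-1-p}dZ$.

\begin{lemma}\label{lem:cauchy}
{\rm(a)} Let $\Delta$ be the leading $j\times j$ minor of $Z\in\cS^k$. Then $\exp\E\log|\Delta|^2$ is at least $j!/2^j$ if $Z$ is Gaussian, and at least $2^{-(j+2p+1)}$ if $Z\sim\nu_{k,p}$ with $p\in\mathbb N$.

{\rm(b)} Let $A\in\cS^m$ and $G=(I+A^*A)^{-1/2}$. If $C\sim\nu_{m,0}$, then $(C+A)^{-1}=G(Z+B)G^T$, where $Z\sim\nu_{m,0}$ and $B\in\cS^m$ depends only on $A$.
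\end{lemma}

\begin{proof}
(a) The compact symplectic group $Sp(j)$ acts by linear fractional maps on $\cS^j$, transitively on its compactification. It also acts on $\cS^k$, compatibly with taking the leading block, and it multiplies $\nu_{j,p}$ and $\nu_{k,p}$ by the same factor of automorphy. So the leading block of $Z\sim\nu_{k,p}$ has law $\nu_{j,p}$. Now differentiate $g_j$ and \eqref{eq:selberg} at $t=0$, and use $\log(x-\frac12)\le\Gamma'(x)/\Gamma(x)\le\log x$. This gives the bounds $j!/2^j$ and $\binom{j+2p+1}j^{-1}$.

(b) The density of $X=(C+A)^{-1}$ is proportional to the $-(m+1)$st power of the determinant of
\[
X^*X+(I-AX)^*(I-AX)=(X-X_0)^*G^{-2}(X-X_0)+(G^T)^2,\qquad X_0=G^2A^* .
\]
For $X-X_0=GZG^T$ this matrix is $G^T(I+Z^*Z)G^T$.
\end{proof}

\begin{lemma}\label{lem:moment}
Suppose that $A_1',\dots,A_d'\in\cS^m$ satisfy
\begin{equation}\label{eq:contr}
\Big|\sum y_iA_i'\Big|\le|y|\ \text{ for all }y\in\C^d,\qquad \sum A_i'A_i'^*\preceq\frac dmI .
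\end{equation}
Let $r\le m/2$ and $R=\binom{r+1}2\le d$. Let $W$ consist of the first $r$ columns of a Haar unitary $U$, and put $\sigma_U=\sum_i|W^TA_i'W|^2$. Then $\E\,\sigma_U^d\le(56d^2/m^2)^d$.
\end{lemma}

\begin{proof}
Let $z$ be a Gaussian $m\times r$ matrix. The coordinates of $(z^TA_i'z)_i$ are quadratic forms $q_\alpha$ in $z$. Their matrices are $M_\alpha=A_i'\otimes E_j$, where the $E_j$ form a real orthonormal basis of $\cS^r$. For a homogeneous polynomial $Q$ of degree $p\le2d$, the Newman--Shapiro identity \cite{NS} for Gaussian $L^2$ norms reads
\[
\|q_\alpha Q\|^2=\|\bar q_\alpha(\partial)Q\|^2+4\|\bar M_\alpha\nabla Q\|^2+2|M_\alpha|^2\|Q\|^2 .
\]
By \eqref{eq:contr} the Gram matrix of the $M_\alpha$ is at most $I$, and $\sum M_\alpha M_\alpha^*\preceq\frac dm\cdot\frac{r+1}2I\preceq dI$. Hence
\[
\sum_\alpha\|q_\alpha Q\|^2\le(p^2+4dp+2dR)\|Q\|^2\le14d^2\|Q\|^2 .
\]
Iterating gives $\E\big(\sum_i|z^TA_i'z|^2\big)^d\le(14d^2)^d$.

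Write $z=W\Xi$ with $\Xi$ upper triangular. The entries of $\Xi$ are independent of each other and of $W$. Those above the diagonal are Gaussian, and $\Xi_{aa}^2$ has the Gamma law with parameter $m-a+1$. Averaging $z^TA_i'z$ over $\Xi$ therefore multiplies the $(a,a')$ entry of $W^TA_i'W$ by $\E\,\Xi_{aa}\Xi_{a'a'}\ge m/2$. Jensen's inequality finishes the proof.
\end{proof}

The polynomials on $\cS^k$ form a multiplicity-free sum of irreducible $GL_k$-modules $\mathcal P_\alpha$, indexed by partitions with at most $k$ parts \cite{FK}. The highest weight of $\mathcal P_\alpha$ is $2\alpha$. Its highest weight vector $\Delta_\alpha$ is the product of the leading principal minors whose sizes are the column lengths of $\alpha$. We write $\alpha'$ for the conjugate partition. On exterior powers, $\langle\,,\rangle$ is the induced bilinear form.

\begin{lemma}\label{lem:det}
Let $\kappa$ be a partition of $\ell$ inside the $r\times k$ rectangle, and let $v_\kappa=\bigwedge_{(i,j)\in\kappa}e_i\otimes e_j$. For $\tau\in\Lambda^\ell(\C^r\otimes\C^k)$ put
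\[
J(Y,Z)=\langle\tau,(Y\otimes Z)\tau\rangle,\qquad w=\E_{u\in U(r)\times U(k)}|\langle u\tau,v_\kappa\rangle|^2 .
\]
If $Y\in\cS^r$ is Gaussian and $\|\cdot\|$ is the norm of $L^2(\nu_{k,r})$, then
\[
\exp\E_Y\log\|J(Y,\cdot)\|^2\ \ge\ 2^{-2\ell-r(2r+1)}\,w^2\,\dim\mathcal P_{\kappa'}\prod_{(i,j)\in\kappa}i .
\]
\end{lemma}

\begin{proof}
The left side does not change when $U(r)$ acts on $\tau$. So we may assume that the mean of $|\langle u\tau,v_\kappa\rangle|^2$ over $U(k)$ alone is at least $w$.

The decomposition $\Lambda^\ell(\C^r\otimes\C^k)=\bigoplus_\alpha S_\alpha\C^r\otimes S_{\alpha'}\C^k$ gives $J=\sum J_\alpha$. The weights of $J_\alpha$ are dominated by $2\alpha$ in $Y$ and by $2\alpha'$ in $Z$. In particular only modules $\mathcal P_\beta$ with at most $r$ columns occur in $Z$. These have finite norm, because $|\Delta_\beta|^2\le\det(I+Z^*Z)^r$.

Let $Q(Y)$ be the orthogonal projection of $J(Y,\cdot)$ to $\mathcal P_{\kappa'}$. Only terms with $\alpha'\ge\kappa'$, that is $\alpha\le\kappa$, contribute to $Q$. Thus all weights of $Q$ in $Y$ are dominated by $2\kappa$, and the part of weight $2\kappa$ comes from $J_\kappa$ alone. This part is $\Delta_\kappa(Y)\,q$ with $q\in\mathcal P_{\kappa'}$, and the coefficient of $\Delta_{\kappa'}$ in $q$ is $\langle\tau,v_\kappa\rangle^2$. Schur orthogonality gives
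\[
\|q\|^2=\dim\mathcal P_{\kappa'}\,\|\Delta_{\kappa'}\|^2\,\E_{u\in U(k)}|\langle u\tau,v_\kappa\rangle|^4\ \ge\ \dim\mathcal P_{\kappa'}\,\|\Delta_{\kappa'}\|^2w^2 .
\]

Put $g_t=\operatorname{diag}(t,t^2,\dots,t^r)$. Then $Q_t(Y)=t^{-2\sum i\kappa_i}Q(g_tYg_t)$ is a polynomial in $t$ with $Q_0=\Delta_\kappa q$. The function $t\mapsto\E_Y\log\|Q_t(Y)\|^2$ is subharmonic, and it is constant on $|t|=1$. Therefore
\[
\E_Y\log\|J(Y,\cdot)\|^2\ge\E_Y\log\|Q(Y)\|^2\ge\log\|q\|^2+\E_Y\log|\Delta_\kappa(Y)|^2 .
\]
By Lemma \ref{lem:cauchy}(a), the last term is at least $\sum_{(i,j)\in\kappa}\log(i/2)$. By the same lemma and Jensen's inequality, $\|\Delta_{\kappa'}\|^2\ge2^{-\ell-r(2r+1)}$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:balanced}]
Since $\delta(\cL)\ge1$, we may assume $d\le m^2/8$. Take a basis as in the definition of balanced. By Lemma \ref{lem:count}, the map $y\mapsto\cA(X)$ with $X=(C+A(y))^{-1}$ has degree $\delta(\cL)$ for almost all $C$. Pull back a Gaussian measure of scale $t$ by this map, and average over $C\sim\nu_{m,0}$. This gives
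\[
\delta(\cL)=\int_{\C^d}I_t(y)\,dy,\qquad I_t(y)=t^{-2d}\,\E_C\Big[|P(X)|^2e^{-|\cA(X)|^2/t^2}\Big].
\]
The ball $|y|^2\le m$ has measure $m^d/d!$. By Fatou's lemma it suffices to prove that on this ball
\begin{equation}\label{eq:goal}
\liminf_{t\to\infty}I_t(y)\gtrsim d^{d/2}.
\end{equation}

\emph{Step 1: choosing a component.} Apply Lemma \ref{lem:cauchy}(b) with $A=A(y)$. Put $A_i'=G^TA_iG$ and $\omega=A_1'\wedge\dots\wedge A_d'$. Since $G\preceq I$, the $A_i'$ satisfy \eqref{eq:contr}. Matrices act on $\Lambda^d\cS^m$ by congruence, and
\[
P(X)=\langle\omega,(Z+B)\omega\rangle,\qquad \cA(X)=(\langle A_i',Z+B\rangle)_i .
\]
The function $s\mapsto\log|(G^T)^s(A_1\wedge\dots\wedge A_d)|^2$ is convex and vanishes at $0$. Because $\cL$ is balanced, its derivative at $0$ is $\frac{4d}m\log\det G$. Hence
\[
|\omega|^2\ge\det(I+A^*A)^{-2d/m}\ge(1+|y|^2/m)^{-2d}\ge4^{-d}.
\]

The module $\Lambda^d\cS^m$ is the multiplicity-free sum of the $S_{\hat\kappa}\C^m$ with
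\[
\hat\kappa=(\kappa_1+r+1,\dots,\kappa_r+r+1,\kappa_1',\kappa_2',\dots).
\]
Here $r\ge1$, $R=\binom{r+1}2$, and $\kappa$ is a partition of $\ell=d-R$ inside the $r\times(m-r)$ rectangle \cite[I.8, Example 6]{Macd}. The summands correspond to partitions of $d$ into distinct parts, so there are at most $2^d$ of them. Fix $(r,\kappa)$ for which the component of $\omega$ has $|\omega_{\hat\kappa}|^2\ge8^{-d}$. Put $k=m-r$, and note that $r\le\sqrt{2d}\le m/2$.

\emph{Step 2: the limit.} Write $Z=U(tY\oplus Z')U^T$, where $tY\in\cS^r$ carries the $r$ largest singular values. By \eqref{eq:takagi} and \eqref{eq:selberg}, as $t\to\infty$ the measure $\nu_{m,0}$ is pointwise asymptotic to
\[
Kt^{-2R}|\det Y|^{-2(r+1)}\,dU\,dY\,d\nu_{k,r}(Z'),\qquad
K=\prod_{1\le i\le j\le r}\frac{i+j}2\ \prod_{i\le r<j\le m}\frac{j+i}{j-i}.
\]
For fixed $i$ the second product is $\binom{m+i}{2i}/\binom{r+i}{2i}\ge4^{-r}(m/2r)^{2i}$. The first product is $\gtrsim r^R$. So $K\gtrsim(m^2/r)^R$.

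Split $\cS^m=\cS^r\oplus(\C^r\otimes\C^k)\oplus\cS^k$. The matrix $tI\oplus I$ acts on $\Lambda^d\cS^m$ with top eigenvalue $t^{d+R}$, and the corresponding eigenspace is $\Lambda^R\cS^r\otimes\Lambda^\ell(\C^r\otimes\C^k)$. Let $\tau_U$ be the component of $U^T\omega$ in this eigenspace. Define $J_U$ and $w_U$ from $\tau_U$ as in Lemma \ref{lem:det}. The off-diagonal block contributed by $B$ can be removed by a congruence that tends to the identity. Therefore
\[
t^{-d-R}P(X)\longrightarrow\det(Y)^{r+1}J_U(Y,Z'+B_U)
\]
for some $B_U\in\cS^k$. The measure $\nu_{k,r}$ is invariant under $Z'\mapsto e^{i\theta}Z'$, so dropping $B_U$ can only decrease the $L^2$ norm. The powers of $t$ and of $\det Y$ cancel, and Fatou's lemma gives
\[
\liminf I_t(y)\ge K\,\E_U\int\|J_U(Y,\cdot)\|^2\exp\Big(-\sum_i|\langle W^TA_i'W,Y\rangle|^2\Big)dY .
\]
Substitute $Y=(d/\sigma_U)^{1/2}Y_0$, and bound $dY_0$ below by the Gaussian measure. The exponent then has mean $-d$. By Jensen's inequality and Lemma \ref{lem:det},
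\[
\liminf I_t(y)\gtrsim K\,d^d\,\dim\mathcal P_{\kappa'}\prod_{(i,j)\in\kappa}i\ \cdot\ \E_U\frac{w_U^2}{\sigma_U^d}.
\]

\emph{Step 3: the count.} The wedge of $v_\kappa$ with a unit vector of $\Lambda^R\cS^r$ is a unit highest weight vector of $S_{\hat\kappa}\C^m$. Hence $\E\,w_U=|\omega_{\hat\kappa}|^2/\dim S_{\hat\kappa}\C^m$. The Cauchy--Schwarz inequality and Lemma \ref{lem:moment} give
\[
\E\frac{w_U^2}{\sigma_U^d}\ge\frac{(\E\,w_U)^2}{\E\,\sigma_U^d}\gtrsim\frac{(m/d)^{2d}}{(\dim S_{\hat\kappa}\C^m)^2}.
\]
Let $H$ be the product of the hook lengths of $\kappa$. The hook product of $\hat\kappa$ is at least $((r+1)!)^rH^2$, and that of $2\kappa'$ is at most $4^\ell H^2$. Since $k\geq m/2$, the hook content formula yields
\[
1/\dim S_{\hat\kappa}\C^m\gtrsim r^{2R}H^2/m^{2d},\qquad\dim\mathcal P_{\kappa'}\gtrsim m^{2\ell}/H^2 .
\]
All powers of $m$ now cancel. As $H\ge\prod\kappa_i!$ and $r^2\ge R$, we are left with
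\[
\liminf I_t(y)\gtrsim d^{-d}\,r^{3R}H^2\prod_{(i,j)\in\kappa}i\ \gtrsim\ d^{-d}R^{3R/2}\prod_{i=1}^r(i\kappa_i^2)^{\kappa_i}
=d^{d/2}\Big(\frac Rd\Big)^{3R/2}\prod_{i=1}^r\Big(\frac{\kappa_i}{a_i}\Big)^{2\kappa_i},
\]
where $a_i=d^{3/4}i^{-1/2}$. We have $(x/a)^x\ge e^{-a}$ for $x\ge0$, and $\sum_{i\le r}a_i\le2d^{3/4}\sqrt r\le3d$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Sum of squares polynomials}

\begin{corollary}\label{cor:sos}
For $n,D\ge2$, a generic form, and a generic cost matrix,
\[
\log\psi_{SOS}(n,2D)=\tfrac d2\log(m^2/d)+O(d)=\log\psi_{SDP}(m,d)+O(d),
\]
with absolute implied constants. Moreover, there is an absolute $c>0$ such that $\log\psi_{SOS}(n,2D)\ge c\,d\log(m^2/d)$ for all but finitely many pairs $(n,D)$.
\end{corollary}

\begin{proof}
Integration over the sphere gives a positive definite catalecticant. Scale the monomials of degree $D$ so that they are orthonormal for the $U(n)$-invariant inner product. Then $U(n)$ acts irreducibly on $\C^m$ and preserves $\cL$. The matrix $\sum A_iA_i^*$ does not depend on the choice of a Hermitian orthonormal basis of $\cL$, so it is scalar by Schur's lemma. Thus $\cL$ is balanced. Since $m\le d$, Theorem \ref{thm:balanced} gives the first equality. The second follows from Lemma \ref{lem:count} and Proposition \ref{prop:upper}, because nondegenerate solutions persist when $\cL$ is made generic.

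We have $m^2/d=\prod_{i=1}^{n-1}\frac{(D+i)^2}{i(2D+i)}\ge D/2$. So the last claim follows from the first when $D$ exceeds an absolute constant $D_0$.

Let $D\le D_0$, so that $m^2/d\le4^{D_0}$. Fix $q$ with $c_1\sqrt q\ge2$, and choose $q$ disjoint groups of $\lfloor n/q\rfloor$ variables. Apply Lemma \ref{lem:mono} to the block indexed by the monomials that involve only one group. Since $D\ge2$, the space $\cL_1$ is the direct sum of the catalecticant spaces of the groups. It is balanced, $m_1^2/d_1\ge q$, and its dimension $d_1$ is at least a constant times $d$ for large $n$. Hence $\psi(\cL)\ge2^{d_1}/m$.
\end{proof}

For fixed $n$ and $D\to\infty$, the corollary says that $\log\psi_{SOS}(n,2D)\sim\frac{2^{n-2}}{(n-2)!}D^{n-1}\log D$.

\section{Binary Forms}\label{sec:binary}

In this section $n=2$. Thus $m=D+1$, $d=2m-1$, and $\cL$ is the space of Hankel matrices. Let $P_{N,r}(z)$ be the polynomial whose coefficient of $z^j$ is the algebraic degree $\delta_r$ of a generic program of size $N$ with $j$ constraints. By \cite{GR},
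\[
P_{N,r}(z)=\sum_{I\subseteq\{1,\dots,N\},\ |I|=r}\pi_I\,\pi_{I^c}\,z^{\sum_{i\in I}i},
\]
where $\pi_I$ is the sum of the maximal minors of the matrix $\big(\binom{i-1}{j}\big)_{i\in I,\,j\ge0}$. In particular $P_{N,N}(z)=z^{\binom{N+1}2}$. For $0\le k\le D$ define
\[
B_k=\sum_{i=0}^k\binom{2D+3}i,\qquad
G_k(v)=\frac{(1-v^2/2)^{2D}}{(1-v/2)^{k+1}(1+v/2)^{2D+3-k}} .
\]

\begin{theorem}\label{thm:binary}
For a generic binary form of degree $2D\ge4$, a generic cost matrix, and $r\ge1$,
\[
\delta_r(\cL)=[v^{2D+1}]\ \sum_{k=0}^D(-1)^kB_k\,G_k(v)\,P_{D+1-k,\,r}\Big(\frac v{1-v}\Big).
\]
The degree of the central curve is
\[
\psi_{SOS}(2,2D)=\sum_{r\ge1}\delta_r(\cL)-\frac1{D+1}\binom{2D}D .
\]
\end{theorem}

For generic spaces, Lemma \ref{lem:count} gives $\sum_{r\ge1}P_{N,r}(z)=(1+z)\sum_{j\ge0}\phi(N,j+1)z^j-1$. So the theorem expresses $\psi_{SOS}(2,2D)$ through the degrees of generic central curves.

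\begin{example}
For $D=4$ and $r=3$ the nonzero terms are $\frac{6275}4-12\cdot172+67\cdot\frac{31}4=24$. The first cases are listed below. The column $\delta_2=\frac12\binom{2D}D$ is the classical number of complex representations as a sum of two squares.
\[
\begin{array}{c|ccc|c|c}
2D&\delta_2&\delta_3&\delta_4&\psi_{SOS}(2,2D)&\psi_{SDP}(m,d)\\\hline
4&3&0&0&1&1\\
6&10&2&0&7&9\\
8&35&24&0&45&137\\
10&126&222&6&312&2886
\end{array}
\]
\end{example}

\subsection{The Lagrangian Grassmannian}

We use MacPherson's transformation $c_*$ from constructible functions to homology \cite{MacP}. It commutes with proper pushforward and with external products. It sends the Euler obstruction $\Eu_Z$ to the Chern--Mather class of $Z$. We need four further facts.
\begin{enumerate}
\item[(C1)] If $\alpha,\beta$ are constructible for transversal Whitney stratifications of a projective manifold $Y$, then $c_*(\alpha)\cdot c_*(\beta)=c(TY)\cap c_*(\alpha\beta)$ \cite[Theorem 1.2]{Sch}.
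\item[(C2)] For a submersion $\pi$ we have $c_*(\pi^*\alpha)=c(T_\pi)\cap\pi^*c_*(\alpha)$ \cite[Corollary 2.6]{Sch}.
\item[(C3)] Let $\alpha_s$ be an algebraic family of constructible functions on $Y$. Define $\sigma(p)=\chi(B_p,\alpha_s)$, where $B_p$ is a small closed ball or polydisc at $p$ and $s\neq0$ is sufficiently small. Then $c_*(\sigma)=c_*(\alpha_s)$ for small $s\ne0$ \cite{Ver}.
\item[(C4)] Let $Z$ be an affine variety of pure dimension. A generic linear function $f$ has exactly $(-1)^{\dim Z}\chi(Z\setminus\{f=c\},\Eu_Z)$ critical points on $Z_{\rm reg}$, where $c$ is generic \cite[Theorem 1.2]{ST}.
\end{enumerate}

Let $F_j$ be the space of binary forms of degree $j$, and put $V=F_{m-1}$. Then $\cL=F_{2m-2}^*\subset S^2V^*$, and the given form $f$ is a linear function on $\cL$. Taking graphs embeds $S^2V^*$ in the Lagrangian Grassmannian $\LG$ of $V\oplus V^*$. This variety and its $\C^*$-action were used to study complete quadrics in \cite{Tha,MMW}. We use it because translations extend to it.

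A point $\Lambda\in\LG$ is a pair $(K,S)$, where $K\subseteq V$ is the projection of $\Lambda$ and $S\in S^2K^*$. Translation by $C$ sends it to $(K,S+C|_K)$. Let $o$ be the point with $K=0$. Let $\Omega_r$ be the locus where $\ker S=\Lambda\cap V$ has dimension at least $r$; its codimension is $R=\binom{r+1}2$. The strata of constant $\dim\ker S$ are the orbits of a parabolic group. They have normal spaces $S^2(\ker S)^*$, so they are transversal to all translation orbits.

The variety $\Omega_r$ is resolved by the space of pairs $(\Lambda,\mathcal K)$ with $\mathcal K\subseteq\Lambda\cap V$ of dimension $r$. Call this resolution $\pi$. The kernel of $\pi^*T\LG\to S^2\mathcal K^*$ extends the tangent bundle of the open stratum. Hence
\[
c_*(\Eu_{\Omega_r})=c(T\LG)\cap s_r,\qquad s_r:=\pi_*\big(c(S^2\mathcal K^*)^{-1}\big).
\]
The number $\delta_r(\cL)$ counts the critical points of $f$ on the corank $r$ locus of $C+\cL$. By Sard's theorem, a generic translate of any stratification is transversal to the strata above. So (C4) and (C1) give
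\begin{equation}\label{eq:index}
(-1)^{d-R}\delta_r(\cL)=\int_{\LG}s_r\cap c_*\big(1_\cL-1_{\cL\cap\{f=c\}}\big).
\end{equation}

Let $\C^*$ act with weights $-T/2$ on $V$ and $T/2$ on $V^*$, so that it scales $S$ with weight $T$. The class $s_r$ is equivariant. Its restriction to $o$ is zero, since $o\notin\Omega_r$.

\begin{lemma}\label{lem:restrict}
Consider a family of fixed points $(K,0)$ in which $K$ is $\C^N$ tensored with a line bundle of equivariant first Chern class $-h/2$. The restriction of $s_r$ to this family is $(-1)^RP_{N,r}\big(-h/(1+h)\big)$.
\end{lemma}

\begin{proof}
The locus $\dim K=N$ is a union of translation orbits, hence transversal to $\pi$. So the restriction is the analogous class $s_{N,r}(h)$ of the cone of matrices of corank at least $r$ in $\cS^N$. For a generic linear matrix on $\PP^j$, the corank $r$ locus has Chern--Mather class $(1+h)^{j+1}s_{N,r}(h)$, where $h$ is now the hyperplane class. Remove two generic hyperplanes and apply (C4). We get
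\[
(-1)^{j-R}[z^j]P_{N,r}=[h^j](1+h)^{j-1}s_{N,r}(h).
\]
The claim follows because $[h^j](1+h)^{j-1}\big(h/(1+h)\big)^i$ is $1$ for $i=j$ and $0$ otherwise.
\end{proof}

\subsection{The closure of the Hankel matrices}

Let $M$ be the closure of $\cL$ in $\LG$. Our description of $M$, and the local model in Lemma \ref{lem:nearby}, are patterned on Drinfeld's compactification as studied in \cite{FGV}. No result from there is needed.

For $g\in\PP^k=\PP(F_k)$ with $0\le k<m$, put $N=m-k$. Let $\cL_g$ be the set of pairs $(gF_{N-1},S)$ with $S$ a Hankel form of size $N$. The points with $S=0$ form a copy of $\PP^k$. Denote its hyperplane class by $\eta$, and set
\[
h=T+2\eta,\qquad x_1=\eta,\qquad x_2=\eta-h .
\]

\begin{lemma}\label{lem:closure}
The variety $M\setminus\{o\}$ is smooth, and it is the disjoint union of the $\cL$-orbits $\cL_g$. The blowup of $M$ at $o$ is smooth. Along $\PP^k$, the virtual equivariant Chern roots of $TM$ are
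\[
(m+1-N)[x_1]+(m+1+N)[x_2]+(2N-1)[h]-(2N+1)[-h]-[0].
\]
\end{lemma}

\begin{proof}
The points with $S$ nondegenerate form a chart $\mathcal U\cong S^2V$ with coordinate $S^{-1}$ and origin $o$. The B\'ezoutian
\[
\Bez(p,q)=\frac{p(x)q(x')-q(x)p(x')}{x-x'}
\]
identifies $\Lambda^2F_m$ with $S^2V$. Suppose that $p,q$ are coprime and $p(\infty)\ne0$. Evaluating at the roots of $p$ shows that $\Bez(p,q)^{-1}$ is the Hankel form $y$ with
\begin{equation}\label{eq:residue}
y(\varphi)=\sum_{p(x)=0}\Res\frac{\varphi\,dx}{pq},\qquad\varphi\in F_{2m-2}.
\end{equation}
By dimension, $M\cap\mathcal U$ is therefore the cone over the Grassmannian $\mathrm{Gr}(2,F_m)$. If $(p,q)=(gp_1,gq_1)$ with $p_1,q_1$ coprime, then $\Bez(p,q)=g(x)g(x')\Bez(p_1,q_1)$ lies in $\cL_g$.

On any $K\subseteq V$, a suitable sum of squares of point evaluations is nondegenerate. So every point of $\LG$ is moved into $\mathcal U$ by a translation in $\cL$. This proves the first two assertions.

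The union of the $\cL_g$ with $\deg g=k$ has codimension $k$ in $M$. It contributes the roots $(k+1)[\eta]-[0]+(2N-1)[h]$. The locus $\dim K=N$ in $\LG$ has normal space $S^2(V/K)$, on which translations act trivially. We may therefore compute the remaining directions in $\mathcal U$. Modulo $g(x)$ and $g(x')$, a variation $(\dot p,\dot q)$ changes the B\'ezoutian by
\[
(p_1\dot q-q_1\dot p)(x)\cdot\frac{g(x)-g(x')}{x-x'} .
\]
This expression is linear in $g$, and it embeds the $k$-dimensional space $F_{2m-k}/gF_{2N}$ in $S^2(V/K)$. So the normal bundle is $(F_{2m-k}/gF_{2N})\otimes\mathcal O(-1)$ with weight $-T$. Its roots are $(m+1+N)[x_2]-(2N+1)[-h]$.
\end{proof}

Next we move the hyperplane $\{f=c\}$ to infinity. Given power series $e_x(t)$ with constant term $1$, one for each $x\in\PP^1$, we call $g\mapsto\prod_x[t^{\ord_xg}]e_x(t)$ the function with \emph{local factors} $e_x$.

\begin{lemma}\label{lem:nearby}
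Let $f$ be squarefree, and let $\varepsilon$ have local factors $1-t^{1+\ord_xf}$. Then $c_*(1_\cL-1_{\cL\cap\{f=c\}})=c_*(E)$ for a constructible function $E$ on $M$ that equals $\varepsilon(g)$ on each $\cL_g$.
\end{lemma}

\begin{proof}
Apply (C3) with $s=1/c$, and put $E=1_\cL-\sigma$. Clearly $\sigma=0$ on $\cL$. Translations in $\cL$ change $f$ by constants, so $\sigma$ is constant on each $\cL_g$.

Let $\deg g\ge1$. We compute $\sigma$ at a point of $\cL_g\cap\mathcal U$, after pulling back along the $SL_2$-bundle $(p,q)\mapsto\Bez(p,q)$. Let $a_1,\dots,a_l$ be the distinct roots of $g$, with multiplicities $k_i$, and put $\epsilon_i=\ord_{a_i}f$. We choose the affine coordinate and the base point $(p_0,q_0)$ so that $p_0(\infty)\ne0$ and $\ord_{a_i}p_0=k_i$.

For nearby $(p,q)$, let $p_i$ be the monic factor of $p$ close to $(x-a_i)^{k_i}$. Let $q_i$ be the remainder of $(p/p_i)\,q\,(x-a_i)^{\epsilon_i}/f$ modulo $p_i$. The map $(p,q)\mapsto(p_i,q_i)_i$ is a submersion, and all $q_i$ vanish at the base point. The pair $(p,q)$ is coprime exactly when all pairs $(p_i,q_i)$ are coprime. By \eqref{eq:residue}, the function $f$ pulls back to $W+W'$, where $W'$ is holomorphic and
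\[
W=\sum_{i=1}^l\ \sum_{p_i(x)=0}\Res\frac{(x-a_i)^{\epsilon_i}dx}{p_iq_i}.
\]

The term $W'$ can be removed. Since $g^2\nmid f$, some $y_1\in\cL$ with $f(y_1)=1$ fixes $\cL_g$ pointwise. Trivialize the bundle locally, and translate each point $z$ by $-(W'(z)-W'(p_0,q_0))\,y_1$. This map has derivative the identity at the base point. It preserves coprimality, and it turns $W+W'$ into $W$ plus a constant.

In the coordinate centered at $a_i$, the unit circle acts by
\[
p_i(x)\mapsto\zeta^{k_i}p_i(x/\zeta),\qquad q_i(x)\mapsto\zeta^{\epsilon_i+1-k_i}q_i(x/\zeta).
\]
These $l$ actions preserve $W$, coprimality, and polydiscs. So $\sigma$ is the compactly supported Euler characteristic of the fixed locus in $\{W=c\}$.

A fixed coprime pair has $p_i=x^{k_i}$ and $q_i(0)\ne0$. Such a pair exists only if $k_i=\epsilon_i+1$, and then $q_i$ is constant. If this condition fails for some $i$, then $E=0$. Otherwise, with $z_i=1/q_i$, the fixed locus is $\{\sum z_i=c,\ |z_i|\ge\rho\}$ for some $\rho<|c|/l$. Inclusion--exclusion gives $\sigma=\sum_{I\subsetneq\{1,\dots,l\}}(-1)^{|I|}$, so $E=(-1)^l$.
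\end{proof}

Let $M_g$ be the closure of $\cL_g$. By Lemma \ref{lem:closure} for smaller matrices, it consists of $o$ and the orbits $\cL_{g'}$ with $g\mid g'$. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
E=\sum_g\mu_f(g)\,1_{M_g}\quad\text{on }M\setminus\{o\},
\end{equation}
where $\mu_f$ has local factors $(1-t)(1-t^{1+\ord_xf})$. The Chern classes of $\mu_f$ come from a generating function, as for symmetric products in \cite{Ohm}.

\begin{lemma}\label{lem:euler}
Let $\xi$ be the hyperplane class of $\PP^j$. For every power series $\Phi$,
\[
\int_{\PP^j}\Phi(\xi)\cap c_*(\mu_f)=[\theta^j]\ (1-\theta)^4(1+\theta)^{2m-2}\,\Phi\Big(\frac{-2\theta}{1-\theta}\Big).
\]
\end{lemma}

\begin{proof}
It suffices to take $\Phi=e^{z\xi}$. The transform $\alpha\mapsto\sum_j\theta^j\int_{\PP^j}e^{z\xi}\cap c_*(\alpha)$ turns convolution along the multiplication maps $\PP^i\times\PP^j\to\PP^{i+j}$ into products. The constant function $1$ has transform $(1-\theta)^{-2}e^{z\theta/(1-\theta)}$. The convolution $\mu_f*1*1$ is the indicator function of the divisors of $f$, and its transform is $(1+\theta)^{2m-2}$.
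\end{proof}

\subsection{Localization}

Now we can evaluate \eqref{eq:index}.

\begin{proof}[Proof of Theorem \ref{thm:binary}]
\emph{Step 1: the fixed point formula.} For a power series $\Phi$ in $\eta$ and $T$ that may depend on $N$, put
\[
[\![\Phi]\!]=\sum_{N=1}^m\Res_{\eta=0}\frac{-h^2\,\Phi\,d\eta}{x_1^{m+1-N}x_2^{m+1+N}} .
\]
By Lemma \ref{lem:closure}, this is the Atiyah--Bott formula on the blowup of $M$, for classes pulled back from $\LG$ that vanish at $o$.

Let $Z_j\to\PP^j$ be the fiber bundle whose fiber over $g$ is the blowup of $M_g$ at $o$. The value of $E$ at $o$ does not affect \eqref{eq:index}, because $s_r$ has no constant term. By Lemma \ref{lem:nearby}, \eqref{eq:mobius}, and (C2), the right side of \eqref{eq:index} equals
\[
\sum_{j<m}\int_{Z_j}s_r\,c(T_{Z_j/\PP^j})\,c_*(\mu_f),
\]
where $c_*(\mu_f)$ is pulled back from $\PP^j$.

We localize this integral. The exceptional divisor contributes nothing, and the other fixed components are $\PP^j\times\PP^{k-j}$ for $j\le k<m$. Pull back $\eta$ from $\PP^k$, so that the second factor has hyperplane class $\eta-\xi$. The relative tangent bundle is given by Lemma \ref{lem:closure}, with $m$ replaced by $m-j$ and $x_i$ by $x_i-\xi$. Writing $\gamma(x)=(1+x)/x$, we find that $(-1)^{d-R}\delta_r(\cL)$ is the constant term in $T$ of $[\![s_r\Theta]\!]$, where $\Theta=\sum_{j\ge0}\Theta_j$ and
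\[
\Theta_j=\frac{(1+h)^{2N-1}}{(1-h)^{2N+1}}\,(1+x_1)^{m+1-N}(1+x_2)^{m+1+N}
\int_{\PP^j}\rho_1^{m+1-N}\rho_2^{m+1+N}\varphi^j\cap c_*(\mu_f),
\]
\[
\rho_i=\frac{\gamma(x_i-\xi)}{\gamma(x_i)},\qquad\varphi=\frac1{\gamma(x_1-\xi)\,\gamma(x_2-\xi)} .
\]
We have included the terms with $j>m-N$. They produce no pole at $\eta=0$, so they contribute zero.

\emph{Step 2: setting $T=0$.} Put $\alpha=Nh$ and $\beta=h^2$. We claim that $\Theta_j$ lies in $\Q[[T,\alpha,\beta]]$ and has order at least $j$ in $x_1,x_2$.

The substitution $\xi=x_1x_2\zeta$ makes $\rho_1,\rho_2$ power series in $x_1,x_2,\zeta$, in which the coefficient of $\zeta^a$ has order at least $a$. Only the powers $\xi^a$ with $a\le j$ matter, and their denominators $(x_1x_2)^a$ are cancelled by the factor $(x_1x_2)^j$ of $\varphi^j$. The base of each $N$th power is inverted when $x_1$ and $x_2$ are exchanged. Its logarithm is therefore $h=x_1-x_2$ times a symmetric series. Symmetric series in $x_1,x_2$ are series in $T$ and $\beta$, which proves the claim.

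The equivariant class $\operatorname{ch}(V^*-\Lambda)$ on $\LG$ vanishes at $o$ and restricts to $N(e^{h/2}-e^{-h/2})$ on $\PP^k$. So each monomial in $T,\alpha,\beta$ that is divisible by $\alpha$ is the restriction of a global class vanishing at $o$. Consequently $[\![\Phi]\!]\in\Q[[T]]$ for every $\Phi$ in the ideal $(\alpha)$.

The components of $\operatorname{ch}(V^*-\Lambda)$ generate the equivariant cohomology of $\LG$ over $\Q[T]$, and $s_r$ vanishes at $o$. Hence $s_r$ is represented by an element of $(\alpha)$. It follows that the constant term of $[\![s_r\Theta]\!]$ is unchanged if we set $T=0$ in $\Theta$, keeping $\alpha$ and $\beta$ fixed.

\emph{Step 3: summing over $j$.} Now $x_1=u$, $x_2=-u$, and $h=2u$. Apply Lemma \ref{lem:euler}, so that $\xi=-2\theta/(1-\theta)$. Then
\[
\varphi=\frac{\xi^2-u^2}{(1-\xi)^2-u^2},\qquad
\theta-\varphi=\frac{\xi-2u^2}{(\xi-2)\big((1-\xi)^2-u^2\big)} .
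\]
For small $u$ we have $|\varphi|<|\theta|$ on the circle $|\theta|=|u|^{3/2}$. For $\Phi$ holomorphic on the closed disc, Cauchy's formula gives $\sum_j[\theta^j]\,\Phi\varphi^j=\Phi/(1-d\varphi/d\theta)$, evaluated at the root $\xi=2u^2$. At this root
\[
1-\theta=\frac1{1-u^2},\quad 1+\theta=\frac{1-2u^2}{1-u^2},\quad
\rho_1=\frac1{\rho_2}=\frac{(1-u)(1+2u)}{(1+u)(1-2u)},\quad 1-\frac{d\varphi}{d\theta}=\frac1{1-4u^2}.
\]
Multiplying out, we obtain
\[
\Theta|_{T=0}=\frac{(1-2u^2)^{2m-2}}{(1+u)^{m+1-N}(1-u)^{m+1+N}}=G_k(-h).
\]

\emph{Step 4: the constant term.} By Lemma \ref{lem:restrict}, the series inside $[\![\ ]\!]$ now depends only on $N$ and $h$. By homogeneity, only its $h^d$ coefficient contributes to the constant term in $T$. The weight of this coefficient is
\[
(-1)^k[\eta^k]\frac{(1+2\eta)^{2m+1}}{(1+\eta)^{2m+1-k}}=(-1)^k[z^k]\frac{(1+z)^{2m+1}}{1-z}=(-1)^kB_k,
\]
as the substitution $z=\eta/(1+\eta)$ shows. Setting $h=-v$ gives the formula for $\delta_r(\cL)$.

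Finally, the ML solutions are the B\'ezoutians of coprime pairs whose Wronskian $p'q-pq'$ equals $f$. For generic $f$ their number is the Catalan number $\frac1{D+1}\binom{2D}D$ \cite{Gol}; see also \cite{MSUZ}. Lemma \ref{lem:count} now gives $\psi_{SOS}(2,2D)$.
\end{proof}

\end{document}
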